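\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\title{The Curse of Dimensionality without Stirling's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belouze showed that a Rademacher forward gradient in dimension $n$ has the sign of the true gradient on at most $n/2+\sqrt{n/(2\pi)}+O(1/\sqrt n)$ coordinates on average. We prove this by taking the expectation of one trigonometric identity, with no binomial coefficient, no Stirling formula and no separation of even and odd dimensions. The proof gives the explicit bound $n/2+\sqrt{(n+2)/(2\pi)}$ for every $n$.
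\end{abstract}

\section{Introduction}

\paragraph{Context}
The forward gradients of Baydin et al.~\cite{baydin} estimate a gradient from a single directional derivative, so that no backward pass is needed. In \emph{Optimization without Backpropagation}~\cite{belouze}, Belouze measured what this costs in high dimension. The main theorem there (Theorem~9) says that the forward gradient of least variance beats a coin toss on at most about $\sqrt{n/(2\pi)}$ of the $n$ signs of the gradient. This matters for optimizers that behave like sign descent.

The difficulty lies in the sharp constant and the small error term. They are obtained in~\cite{belouze} by evaluating binomial sums and then applying Stirling's formula with a remainder.

\paragraph{Results}
We give a simpler proof of the full theorem. We write the absolute value of a random walk as an integral against $\cot(t/2)$. Averaging over the walk produces a factor $\sin t$ that cancels the pole, and what remains is bounded by a Gaussian. Beyond elementary calculus, the only fact we use is the value of the Gaussian integral.

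The proof makes the error term explicit and allows for vanishing partial derivatives. It also applies unchanged to Gaussian and spherical tangents. The contribution is the route: its tools are classical, and finer estimates for the random walk are known by longer arguments.

\paragraph{Outline}
Sections~\ref{sec:forward} and~\ref{sec:walks} give the background, first the definitions and then the existing proofs. Section~\ref{sec:main} states the theorem, proves it, and compares the arguments. Appendix~\ref{sec:appendix} holds three short complements, none of which is used in the proof.

\section{Forward Gradients}\label{sec:forward}

Fix a function $f:\R^n\to\R$ and a point $\theta$ where it is differentiable. Throughout, $a=\nabla f(\theta)$.

\begin{definition}[Forward gradient]
Given a random vector $v\in\R^n$, called the \emph{tangent}, the \emph{forward gradient} is $g=(a\cdot v)\,v$. It is \emph{minimally deviating} when the $v_i$ are independent Rademacher variables, that is, uniform on $\{-1,1\}$.
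\end{definition}

The second term is from~\cite{belouze}, and the appendix recalls the reason for it. We wish to count the coordinates on which $g$ and $a$ have the same sign.

\begin{definition}[Agreement count]
With $\sign 0=0$, the \emph{agreement count} is
\[
A=\sum_{i=1}^n\frac{1+\sign(a_ig_i)}{2}.
\]
\end{definition}

A correct sign thus scores $1$, a wrong sign scores $0$, and a tie $a_ig_i=0$ scores $1/2$. The mean $\E A$ is exactly the quantity $P$ determined by the equations in the proof of~\cite[Theorem~9]{belouze}. An upper bound on it also bounds the expected number of strict agreements.

\section{Random Walks and Majority Votes}\label{sec:walks}

Let $S_n$ be a sum of $n$ independent Rademacher variables. Belouze reduces the theorem to the estimate
\begin{equation}\label{eq:target}
\E|S_n|\le\sqrt{2n/\pi}+O(1/\sqrt n).
\end{equation}
The same reduction is standard in voting theory, where it shows that majority rule maximizes the expected number of voters who agree with the outcome; see O'Donnell~\cite[Proposition~2.32 and Theorem~2.33]{odonnell}. It takes one line, and we keep it. The quick ways to continue fall short of~\eqref{eq:target}: Cauchy--Schwarz gives $\sqrt n$, and the central limit theorem leaves an error $o(\sqrt n)$.

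The usual proofs of~\eqref{eq:target} have two stages. The first expresses $\E|S_n|$ through a middle binomial coefficient. This formula is de Moivre's, and its history is told by Diaconis and Zabell~\cite{dz}. Short derivations appear in Hjort and Stoltenberg~\cite[Section~2.3]{hs} and in Elezovi\'c~\cite[Proposition~4.1]{elezovic}. The second stage estimates that coefficient, by Stirling's formula with a remainder or through Wallis's integrals $\int_0^{\pi/2}\cos^m t\,dt$. Elezovi\'c carries the Stirling route to a complete asymptotic expansion.

The closest precedent for our method is Haagerup's work on the Khintchine inequality~\cite{haagerup}, which averages the identity $|x|=\frac2\pi\int_0^\infty(1-\cos xt)\,t^{-2}\,dt$ over a Rademacher sum. We borrow that idea. Since our walk takes integer values, we can use the periodic kernel $\cot(t/2)$ of conjugate Fourier series~\cite[Chapter~II]{zygmund}, for which the averaged integrand is a polynomial in $\cos t$. Identity~\eqref{eq:abs} below is a basic property of this kernel. The final comparison of a cosine with a Gaussian is the familiar one from Laplace's method.

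\section{Signs of Forward Gradients}\label{sec:main}

\subsection{The Curse of Dimensionality}

\begin{theorem}[Belouze's bound, in explicit form]\label{thm:main}
For every $n\ge1$ and every gradient $a\in\R^n$, the minimally deviating forward gradient satisfies
\[
\E A\;\le\;\frac n2+\sqrt{\frac{n+2}{2\pi}}\;\le\;\frac n2+\sqrt{\frac n{2\pi}}+\frac1{\sqrt{2\pi n}}.
\]
\end{theorem}

\begin{proof}
The second inequality is $n+2\le(\sqrt n+1/\sqrt n)^2$. For the first, let $S=\sum_i\sign(a_iv_i)$. This is a sum of $d\le n$ independent Rademacher variables, one for each nonzero $a_i$, and
\[
2A-n=\sign(a\cdot v)\,S\le|S|.
\]
It suffices to show that $\E|S|\le\sqrt{2(d+2)/\pi}$. This is clear for $d\le1$, so let $d\ge2$.

Every integer $k$ satisfies
\begin{equation}\label{eq:abs}
|k|=\frac1\pi\int_0^\pi k\sin(kt)\cot(t/2)\,dt.
\end{equation}
Indeed, both sides are even in $k$ and vanish at $0$. For $k\ge1$, add the sum-to-product identities
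\[
\bigl(\sin jt-\sin(j-1)t\bigr)\cot(t/2)=\cos jt+\cos(j-1)t,\qquad j=1,\dots,k,
\]
and note that every cosine integrates to zero except the single term $\cos 0=1$.

By independence, $\E\cos(St)=\E e^{iSt}=\cos^dt$. Differentiating gives $\E[S\sin(St)]=d\cos^{d-1}t\,\sin t$. Since $\sin t\cot(t/2)=1+\cos t$, the expectation of~\eqref{eq:abs} at $k=S$ is
\begin{equation}\label{eq:mean}
\E|S|=\frac d\pi\int_0^\pi(1+\cos t)\cos^{d-1}t\,dt.
\end{equation}

Pair $t$ with $\pi-t$. The two points have the same value of $|\cos t|$, and their nonnegative weights $1\pm\cos t$ add up to $2$. Moreover $\cos t\le e^{-t^2/2}$ on $[0,\pi/2)$, because $(\log\cos t)'=-\tan t\le-t$. Therefore
\[
\E|S|\le\frac{2d}\pi\int_0^{\pi/2}\cos^{d-1}t\,dt
\le\frac{2d}\pi\int_0^\infty e^{-(d-1)t^2/2}\,dt
=\sqrt{\frac2\pi\cdot\frac{d^2}{d-1}},
\]
and $d^2/(d-1)\le d+2$ for $d\ge2$.
\end{proof}

The proof uses only that the sign vector of $v$ is uniform on $\{-1,1\}^n$. The theorem therefore holds as well for the Gaussian tangents of~\cite{baydin}, and for tangents uniform on a sphere centered at the origin.

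One might prefer to count the coordinates with $\sign g_i=\sign a_i$, including those where both vanish. The bound still holds whenever $a\ne0$. In that case $a\cdot v=0$ has probability at most $1/2$, as one sees by flipping a $v_j$ with $a_j\neq0$. A coordinate with $a_i=0$ then contributes at most $1/2$ on average, which $A$ already grants it.

Formula~\eqref{eq:mean} also shows that the theorem is sharp. The calculation is in the appendix.

\begin{property}\label{prop:sharp}
If $n\ge2$ and $a\in\{-1,1\}^n$, the minimally deviating forward gradient satisfies
\[
\E A\ge\frac n2+\sqrt{\frac{n-2}{2\pi}}.
\]
\end{property}

\subsection{Comparison with Earlier Proofs}

The proof in~\cite{belouze} evaluates two partial binomial sums, combines them into a closed form, and applies Stirling's formula. It leaves to the reader both the odd dimensions and the remainder calculation that yields $O(1/\sqrt n)$. The proof above needs none of these steps.

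The shortest self-contained argument that we can assemble from the two usual stages of Section~\ref{sec:walks} also avoids Stirling's formula. It runs as follows.
\begin{enumerate}
\item Write the law of the walk with binomial coefficients, and split the sum for $\E|S|$ at the origin.
\item Use the absorption identity and Pascal's rule to make the sum telescope.
\item Identify the surviving middle coefficient, according to the parity of the number of steps.
\item Express that coefficient as a Wallis integral, by a recurrence or by Fourier inversion.
\item Estimate the integral.
\end{enumerate}
The first four steps introduce binomial coefficients only to eliminate them again. We reach the last step directly, from~\eqref{eq:abs} and the derivative of $\cos^dt$. No individual probability of the walk is ever computed or estimated.

\section{Conclusion}

The sign bound for forward gradients, with its sharp constant and its error term, follows from one integral identity and a Gaussian comparison. The argument depends on the tangent only through its signs. A tangent law that escapes the bound must therefore give up independent fair signs.

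\appendix
\section{Appendix}\label{sec:appendix}

\subsection*{Proof of Property~\ref{prop:sharp}}

\begin{proof}
Here $S=a\cdot v$ and $d=n$, so $2A-n=|S|$. Let $t\in[0,\pi/2]$ and $c=\cos t$. The values of the integrand of~\eqref{eq:mean} at $t$ and $\pi-t$ add up to at least $(1+c)c^{n-1}-(1-c)c^{n-1}=2c^n$. Substituting $x=\tan t$ and using $1+x^2\le e^{x^2}$, we get
\[
\E|S|\ge\frac{2n}\pi\int_0^{\pi/2}\cos^nt\,dt
=\frac{2n}\pi\int_0^\infty\frac{dx}{(1+x^2)^{(n+2)/2}}
\ge\sqrt{\frac2\pi\cdot\frac{n^2}{n+2}}.
\]
Finally, $n^2/(n+2)\ge n-2$.
\end{proof}

\subsection*{Why Rademacher tangents?}

We recall the calculation of~\cite[Lemma~4]{belouze}; see also Coyle et al.~\cite[Appendix~I]{coyle}. Suppose that the $v_i$ are independent, centered and of variance $1$. Then $g_i-a_i=a_i(v_i^2-1)+v_i\sum_{j\ne i}a_jv_j$. Squaring, conditioning on $v_i$ and summing over $i$ gives
\[
\E\|g-a\|^2=(n-1)\|a\|^2+\sum_i\E\bigl[a_i^2(v_i^2-1)^2\bigr].
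\]
The last sum vanishes for all $a$ exactly when every $v_i^2=1$ almost surely. For centered variables, this means that every $v_i$ is Rademacher.

\subsection*{Can the tangent be rotated?}

The tangents $Qv$, with $Q$ a fixed orthogonal matrix and $v$ Rademacher, are also considered in~\cite{belouze}. The sign theorem is proved there for $Q=I$, and the following example shows that it does not extend to all $Q$.

Let $n=2k$ with $k$ odd, and let $a=(1,\dots,1)$. Define $u$ by replacing each pair $v_{2j-1},v_{2j}$ with the pair $(v_{2j-1}\pm v_{2j})/\sqrt2$. In each new pair, one entry is $0$ and the other is $\sqrt2\,v_{2j-1}$. The sum $T=\sum_jv_{2j-1}$ is odd, so $s=a\cdot u=\sqrt2\,T$ is nonzero. Take as tangent the reflected vector $u-(2s/n)a$, which has the form $Qv$. Its forward gradient has coordinates
\[
g_i=2s^2/n-su_i.
\]
These are positive at the $k$ zero entries of $u$, and at the $(k-|T|)/2$ entries whose sign is opposite to that of $T$. Since $\E|T|\le\sqrt k$, it follows that $\E A\ge 3n/4-\sqrt{n/8}$.

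\end{document}
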